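\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\C{\mathcal C}
\def\e{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Which classifier does accelerated zero-order SGD return?\\ Sharp noise thresholds and a billiard limit\\ for overparameterized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterized logistic regression typically has no minimizer, and a small loss says little about the classifier that a method returns. We determine how much oracle noise the accelerated kernel-based method AZO-SGD-HS tolerates before this classifier changes. We fix separable data and a small smoothing parameter, remove the projection step, and let the number of iterations $N$ grow, with any batch size $B$. Under deterministic noise of level $\Delta$, convergence to the maximum-margin direction is guaranteed if and only if $\Delta=o(\log^2N/(N\min\{B,N\}))$. Well above this level, the adversary can select any separating direction. Under i.i.d.\ noise of level $\Delta\le1$ with a finite fourth moment, the outcome depends on $s\asymp\Delta N\min\{B/N,N/B\}^{1/2}$. The maximum-margin direction is found if and only if $s\ll\log N$, and the direction is asymptotically uniform among all separators if and only if $\log N\ll s\ll N$. The uniform law comes from an elastic billiard in the cone of separators. For fixed $\Delta>0$ it holds on both sides of the batch size $B\asymp N$, but fails at that size, where the collisions dissipate energy.
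\end{abstract}

\section{Introduction}

We study the logistic regression problem
\begin{equation}\label{eq:prob}
\inf_{x\in\R^d}\{f(x):=\E_\xi f(x,\xi)\},\qquad f(x,\xi)=\ell(\ip{a_\xi}{x}),\qquad \ell(t)=\log(1+e^{-t}).
\end{equation}
Here $\xi$ is uniform on $\{1,\dots,n\}$, $a_i$ is the $i$-th feature vector multiplied by its label, and $d>n$. Only noisy values of $f(x,\xi)$ are available.

Bychkov et al.\ \cite{source} proposed the method AZO-SGD-HS for highly smooth overparameterized problems. Following \cite{lg}, it uses the accelerated scheme of \cite{lan,ws}, to which it adds the kernel gradient estimate of \cite{pt,bp}. They bound the deterministic and stochastic noise under which a given accuracy in function value is reached, and test the method on logistic regression with $n=100$ and $d=1000$. Such data are generically separable. Then \eqref{eq:prob} has no solution, and the loss tends to zero along every separating direction. Predictions depend only on the direction, so we ask: \emph{what is the maximum admissible noise level for the classifier, and what does the method return above it?}

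Bounds on admissible noise \cite{rl,pv,log} concern function values. For exact gradients, convergence to the maximum-margin direction is known for gradient descent \cite{soudry}, SGD \cite{nacson}, methods with constant momentum \cite{wang}, and a scheme accelerated in the dual \cite{ji}. Two-point methods are known to favour minimizers with a small Hessian trace \cite{flat}. These results do not cover persistent oracle noise combined with momentum tending to one. Two objects that arise below have appeared in other roles. The Gaussian law conditioned on the cone of separators is a limit of Bayesian posteriors \cite{dcz}. Billiards in this cone were designed to approximate the Bayes point \cite{rujan}. Here both are produced by the optimizer itself.

For fixed data, a fixed small smoothing parameter and no projection, our contributions are the following.
\begin{itemize}\itemsep=0pt
\item We find the exact order, logarithms included, of the deterministic noise that preserves the maximum-margin direction. Noise of any larger order can steer the method to any separator.
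\item For i.i.d.\ noise of bounded level, we give necessary and sufficient conditions for the maximum-margin limit and for the uniform limit.
\item We identify the mechanism as a randomly forced billiard. We show that the uniform law fails at constant noise and $B\asymp N$, the smallest batch size at which the method takes steps of constant order.
\end{itemize}

\paragraph{Paper organization.}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results and outlines their proofs. Section \ref{sec:ex} shows the effect on test accuracy, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The norm is Euclidean. Limits are taken as $N\to\infty$. The batch size $B$ and the noise level $\Delta$ may depend on $N$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, the data, the kernel, the smoothing parameter and the standardized law of the noise, but not on $N$, $B$ or $\Delta$. We write $a\ll b$ for $a/b\to0$, and $O_P$, $o_P$ for orders in probability. The symbol $\E_k$ denotes expectation given the history before iteration $k$.

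\begin{assum}[Overparameterized separable data]\label{as:data}
We have $n<d$, no two of the $a_i$ are parallel, and the open cone $\C=\{x:\ip{a_i}{x}>0\text{ for all }i\}$ is nonempty.
\end{assum}

This holds for any $n<d$ linearly independent examples. The maximum-margin vector is
\[
\hat x=\arg\min\{\|x\|:\ip{a_i}{x}\ge1\text{ for all }i\}.
\]
Its optimality conditions give $\hat x=\sum_i\alpha_ia_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|\hat x\|^2$. Put $a=\max_i\|a_i\|$. Each $f(\cdot,\xi)$ is $L$-smooth with $L=a^2/4$.

\begin{assum}[Kernel]\label{as:ker}
Let $r$ be uniform on $[-1,1]$. The kernel $K$ is an odd polynomial with $\E[rK(r)]=1$. The smoothing parameter $h>0$ is fixed, and $(e^{ha}-1)\,\E|rK(r)|\le1/2$.
\end{assum}

The Legendre kernels of all orders \cite{bp} qualify, including $K(r)=\frac{15}{4}r(5-7r^2)$ from \cite{source}.

\section{Main results: the classifier selected by AZO-SGD-HS}\label{sec:main}

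Let $\e$ be uniform on the unit sphere and independent of $r$ and $\xi$. With oracle errors $\delta^+$ and $\delta^-$, the gradient estimate is
\begin{equation}\label{eq:g}
\mathbf g(x)=\frac d{2h}\big(f(x+hr\e,\xi)-f(x-hr\e,\xi)+\delta^+-\delta^-\big)K(r)\e .
\end{equation}

\begin{algorithm}[h]
\caption{AZO-SGD-HS \cite{source} without projection}\label{alg}
\begin{algorithmic}[1]
\State $y_0=z_0=0$, \quad $\gamma=\min\big\{\frac1{12L},\frac{B}{24L(N+1)}\big\}$.
\For{$k=0,\dots,N-1$}
\State $\theta_k=\frac6{k+6}$, \quad $\gamma_k=\gamma(k+1)$, \quad $w_k=(1-\theta_k)y_k+\theta_kz_k$.
\State Let $g_k$ be the average of $B$ independent estimates $\mathbf g(w_k)$.
\State $z_{k+1}=z_k-\gamma_kg_k$, \quad $y_{k+1}=(1-\theta_k)y_k+\theta_kz_{k+1}$.
\EndFor
\State \Return $y_N$.
\end{algorithmic}
\end{algorithm}

The points $y_k,w_k,z_k$ are called $x_k^{ag},x_k^{md},x_k$ in \cite{source}, and $\gamma$ is the step size given there for $f^*=0$. The update of $z_k$ uses $\gamma_k$, as in \cite{ws}. We omit the projection because its radius is meant to bound the norm of a minimizer, and there is none. Throughout,
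\[
m=\log(\gamma N^2)\asymp\log N .
\]

\subsection{Deterministic adversarial noise}

Let $\delta^\pm=\delta(x\pm hr\e)$, where $\delta$ is measurable and $|\delta|\le\Delta$. The function $\delta$ may depend on $N$. Define
\[
\Delta_{\det}=\frac{m^2}{\gamma N^2}\asymp\frac{\log^2N}{N\min\{B,N\}} .
\]

\begin{teo}\label{th:det}
Let Assumptions \ref{as:data} and \ref{as:ker} hold.
\begin{enumerate}\itemsep=0pt
\item[(a)] If $\Delta\le\Delta_{\det}$, then for every such noise
\[
\|y_N-m\hat x\|=O_P\big(\sqrt m\log m+m\sqrt{\Delta/\Delta_{\det}}\big).
\]
\item[(b)] The direction $y_N/\|y_N\|$ converges in probability to $\hat x/\|\hat x\|$ for every such noise if and only if $\Delta\ll\Delta_{\det}$.
\item[(c)] If $\Delta\gg\Delta_{\det}$, then for each unit vector $v$ in the closure of $\C$ there is such a noise for which $y_N/\|y_N\|\to v$ in probability.
\end{enumerate}
\end{teo}

\textit{Sketch of the proof.}

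\textbf{Step 1} (a moving comparison point). We compare $z_k$ with approximately $\log(\gamma k^2)\hat x$. Treating the noise as a gradient bias gives an error $\sqrt m+\rho$, where $\rho=\gamma N^2\Delta$.

\textbf{Step 2} (the bias has a bounded potential). The work done by the bias telescopes. An energy estimate therefore replaces $\rho$ by $\sqrt\rho$.

\textbf{Step 3} (the adversary). A clipped linear function moves the iterates a distance of order $m$ once $\sqrt\rho\gtrsim m$, and much further when $\sqrt\rho\gg m$. \qed

The complete proof is in Appendix \ref{app:det}. Since $\gamma\le1/(12L)$, no batch size raises the threshold above the order $\log^2N/N^2$.

\subsection{Stochastic adversarial noise}

\begin{assum}[Stochastic noise]\label{as:noise}
We have $\Delta\le1$. The errors are $\Delta$ times i.i.d.\ copies of a fixed random variable with variance one and a finite fourth moment. They are independent of all $\e$, $r$ and $\xi$. Their mean is arbitrary.
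\end{assum}

Define
\[
\sigma^2=\frac{d\,\Delta^2\,\E K(r)^2}{2h^2B},\qquad s=\gamma\sigma N^{3/2}\asymp\Delta N\min\Big\{\frac BN,\frac NB\Big\}^{1/2}.
\]

\begin{teo}\label{th:sto}
Let Assumptions \ref{as:data}, \ref{as:ker} and \ref{as:noise} hold.
\begin{enumerate}\itemsep=0pt
\item[(a)] We have $\E\|y_N-m\hat x\|^2\lesssim m+s^2$. The direction $y_N/\|y_N\|$ converges in probability to $\hat x/\|\hat x\|$ if and only if $s\ll\log N$.
\item[(b)] The direction converges in law to the uniform distribution on the unit vectors of $\C$ if and only if $\log N\ll s\ll N$. In that case $y_N/s$ converges in law to $\mathcal N(0,\frac8{45}I)$ conditioned on $\C$.
\end{enumerate}
\end{teo}

\textit{Sketch of the proof.}

\textbf{Step 1} (elastic collisions). On the scales $k=Nt$ and $y=sY$, the loss acts only on the boundary of $\C$. If $s\ll N$, a collision takes many iterations and conserves energy.

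\textbf{Step 2} (the billiard). The limit is a Gaussian process folded into $\C$ by successive reflections. Rotation invariance identifies its stationary law, and mixing in logarithmic time removes the effect of the start at the vertex.

\textbf{Step 3} (inelastic collisions). If $s\asymp N$, the gradient is evaluated a distance of order one ahead of $y_k$. This dissipates energy in the span of the data but not in its orthogonal complement, which rules out the uniform law. \qed

The complete proof is in Appendices \ref{app:bil} and \ref{app:sto}. For a fixed level $\Delta\in(0,1]$, however small, Theorem \ref{th:sto} gives the following.

\begin{center}
\begin{tabular}{ll}
\toprule
Batch size & Limit of $y_N/\|y_N\|$\\
\midrule
$B\ll N$ & uniform\\
$B\asymp N$ & neither uniform nor maximum-margin\\
$N\ll B\ll N^3/\log^2N$ & uniform\\
$B\asymp N^3/\log^2N$ & neither uniform nor maximum-margin\\
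$B\gg N^3/\log^2N$ & maximum-margin\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The training loss gives no warning. If $s\ll\log N$, then $-\log f(y_N)=(1+o_P(1))m$. In the uniform regime, $-\log f(y_N)/s$ converges in law to a positive random variable. So the run that loses the maximum-margin direction has the smaller training loss.
\end{remark}

\section{An example}\label{sec:ex}

We give a calculation in place of numerical experiments. Let $e_1,\dots,e_d$ be the standard basis and $\mu>0$. Draw examples $\mu e_1\pm e_j$ with a uniform sign and a uniform $j\in\{2,\dots,d\}$. Suppose that the $n$ training indices are distinct. By symmetry $\hat x$ is proportional to $\sum_ia_i$, so it classifies every example with a new index correctly.

Now let $X$ be standard Gaussian conditioned on $\C$. The Gaussian measure of $\C$ is at least $2^{-n-1}$, so Jensen's inequality for $e^{t|X_1|}$ gives $\E|X_1|\le\sqrt{2(n+2)\log2}$. With $\Phi$ the normal distribution function, the expected accuracy of $X$ on a new index is
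\[
\E\,\Phi(\mu X_1)\le\tfrac12+\tfrac12\mu\sqrt{n+2}.
\]
When $\mu\sqrt n$ is small, passing from the maximum-margin regime to the uniform one lowers this accuracy from one to nearly chance.

\section{Conclusion}\label{sec:concl}

For unprojected AZO-SGD-HS on fixed separable data, we found the noise levels at which the maximum-margin classifier is lost under both types of noise. For i.i.d.\ noise of bounded level, we also found the exact range of the uniform law. We have not identified the limit laws at $s\asymp\log N$ and $s\asymp N$, or tracked the dependence of the constants on $d$, $n$ and $h$.

\appendix
\section{Appendix}

\subsection{Auxiliary estimates}

We use $1/N\lesssim\gamma\lesssim1$ and $\gamma N/B\lesssim1$ without comment. Put $p_k=z_k-y_k$. The recursions give
\begin{equation}\label{eq:id}
p_k=\tfrac{k-1}6(y_k-y_{k-1}),\qquad w_k-y_k=\theta_kp_k,\qquad w_{k+1}-w_k=\theta_k(z_{k+1}-z_k)+\theta_{k+1}p_{k+1}.
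\end{equation}
Also $\prod_{l=j}^{k-1}(1-\theta_l)=\frac{j(j+1)\cdots(j+5)}{k(k+1)\cdots(k+5)}$. Hence $y_k$ is a convex combination of the $z_j$, with weights
\begin{equation}\label{eq:avg}
y_k=\sum_{j\le k}\big(6j^5/k^6+O(k^{-2})\big)z_j .
\end{equation}

Let $\mathbf u$ be uniform in the unit ball, and write $\varphi_h(x)=\E[rK(r)\varphi(x+hr\mathbf u)]$. Define
\[
\ell_i(t)=\E[rK(r)\ell(t+hr\ip{a_i}{\mathbf u})],\qquad F(x)=f_h(x)=\frac1n\sum_i\ell_i(\ip{a_i}x),\qquad G(x)=\frac1n\sum_i|\ell_i'(\ip{a_i}x)|.
\]
Write $g_k=\nabla F(w_k)+\chi_k$ and $\chi_k=\zeta_k+\omega_k$, where $\omega_k$ is the contribution of $\delta^+-\delta^-$.

\begin{lem}\label{lem:smooth}
\begin{enumerate}\itemsep=0pt
\item[(a)] For $j=0,1,2$ we have $\frac12\le\ell_i^{(j)}/\ell^{(j)}\le\frac32$ and $|\ell_i^{(j)}(t+b)|\le3e^{|b|}|\ell_i^{(j)}(t)|$. In particular, $F$ is positive, convex and $\frac32L$-smooth, $\|\nabla F\|+\|\nabla^2F\|\lesssim G\lesssim1$, and $\ip{-\nabla F}{\hat x}\ge G$.
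\item[(b)] We have $\E_k\zeta_k=0$, $\|\zeta_k\|\lesssim G(w_k)$, and $\E_k\|\zeta_k\|^{2j}\lesssim(G(w_k)^2/B)^j$ for $j=1,2$.
\item[(c)] Under deterministic noise, $\|\omega_k\|\lesssim\Delta$ and $\E_k\omega_k=\nabla\delta_h(w_k)$. The quantities $|\delta_h|$, $\|\nabla\delta_h\|$ and $\mathrm{Lip}(\nabla\delta_h)$ are $O(\Delta)$.
\item[(d)] Under Assumption \ref{as:noise}, the $\omega_k$ are i.i.d.\ and centered, with covariance $\sigma^2I$ and $\E\|\omega_k\|^4\lesssim\sigma^4$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j\le2$, direct computation gives $|\ell^{(j+1)}|\le|\ell^{(j)}|$ (compare \cite{bach}). Thus $|\ell^{(j)}(t+b)/\ell^{(j)}(t)-1|\le e^{|b|}-1$, and Assumption \ref{as:ker} gives (a).

We have $\varphi_h=\varphi*\psi$, where $\psi(x)=c\int_{\|x\|/h}^1K(r)r^{1-d}dr$ on $\|x\|\le h$, for a normalizing constant $c$. On this ball, $\nabla\psi$ is a multiple of $K(\|x\|/h)\,x/\|x\|^d$. Polar coordinates then give
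\[
\nabla\varphi_h(x)=\tfrac d{2h}\E\big[(\varphi(x+hr\e)-\varphi(x-hr\e))K(r)\e\big].
\]
Since $K(0)=0$, the derivative of $\nabla\psi$ is $O(\|x\|^{1-d})$ inside the ball. So $\nabla\psi$ is integrable and has bounded variation, which proves (c). A noiseless estimate \eqref{eq:g} has mean $\nabla F(x)$ and norm $O(G(x))$, which proves (b). Part (d) follows from independence and $\E\,\e\e^\top=I/d$.
\end{proof}

Put $A_k=\gamma k(k+5)/6$. Then $A_{k+1}\theta_k=\gamma_k$ and $A_{k+1}-\gamma_k=A_k-\frac23\gamma k$. The following is a version of the usual one-step inequality \cite{lan}.

\begin{lem}
For every $x\in\R^d$,
\begin{multline}\label{eq:step}
A_{k+1}F(y_{k+1})+\tfrac12\|z_{k+1}-x\|^2\le(A_k-\tfrac23\gamma k)F(y_k)+\tfrac12\|z_k-x\|^2\\
+\gamma_kF(x)-\gamma_k\ip{\chi_k}{z_k-x}+2\gamma_k^2\|\chi_k\|^2 .
\end{multline}
\end{lem}

\begin{proof}
We have $y_{k+1}=w_k-\theta_k\gamma_kg_k$ and $\theta_k\gamma_k\le1/(2L)$. Smoothness and convexity give, respectively,
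\begin{align*}
A_{k+1}F(y_{k+1})&\le A_{k+1}F(w_k)-\gamma_k^2\ip{\nabla F(w_k)}{g_k}+\tfrac38\gamma_k^2\|g_k\|^2,\\
A_{k+1}F(w_k)&\le(A_{k+1}-\gamma_k)F(y_k)+\gamma_kF(x)+\gamma_k\ip{\nabla F(w_k)}{z_k-x}.
\end{align*}
Add the expansion of $\frac12\|z_k-\gamma_kg_k-x\|^2$, and use $\ip{g_k}{\chi_k}-\frac18\|g_k\|^2\le2\|\chi_k\|^2$.
\end{proof}

We now compare the iterates with a logarithmically growing multiple of $\hat x$, as \cite{soudry} does for gradient descent. Let $k_0$ be the least positive integer with $\gamma k_0^2\ge12e^2n\|\hat x\|^2$. Put $\lambda_k=\sum_{k_0\le j<k}2/j$. For $k\ge k_0$ we have $0\le\lambda_k-2\log(k/k_0)\le2$, so $\lambda_N=m+O(1)$. Let $I_k=\sum_{j<k}\gamma_jG(w_j)$.

\begin{lem}\label{lem:master}
Either let Assumption \ref{as:noise} hold and put $\rho=0$, or let $\|\omega_k\|\lesssim\Delta$ for all $k$ and put $\rho=\gamma N^2\Delta$, $s=0$. Let $s_k=s(k/N)^{3/2}$, $\rho_k=\rho(k/N)^2$ and $T_k=\sqrt m+s_k+\rho_k$. For $1\le k\le N$,
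\begin{gather*}
\E\big[A_kF(y_k)+\|z_k-\lambda_k\hat x\|^2+\|y_k-\lambda_k\hat x\|^2\big]\lesssim T_k^2,\\
\E I_k+\sum_{j<k}\gamma_j^2\E\|\zeta_j\|^2+\E\max_{j\le k}\|z_j\|\lesssim m+T_k .
\end{gather*}
\end{lem}

\begin{proof}
Put $\mathcal E_j=A_jF(y_j)+\frac12\|z_j-\lambda_{j-1}\hat x\|^2$ and $V^2=\max_{j\le k}\E\mathcal E_j$. The identity
\[
y_{j+1}-\lambda_{j+1}\hat x=(1-\theta_j)(y_j-\lambda_j\hat x)+\theta_j\big(z_{j+1}-\lambda_{j+1}\hat x-\tfrac13\mathbf 1_{\{j\ge k_0\}}\hat x\big)
\]
shows that both $z_j-\lambda_j\hat x$ and $y_j-\lambda_j\hat x$ have $L^2$ norm $O(1+V)$ for $j\le k$. Take the inner product of $z_k=-\sum_{j<k}\gamma_jg_j$ with $\hat x$. Lemma \ref{lem:smooth} gives
\begin{equation}\label{eq:imp}
\sum_{j<k}\gamma_j^2\E\|\zeta_j\|^2\lesssim\E I_k\lesssim m+V+\rho_k .
\end{equation}

For $j>k_0$, replacing $\lambda_{j-1}$ by $\lambda_j$ increases $\mathcal E_j$ by at most
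\[
\frac2{j-1}\ip{\hat x}{\lambda_j\hat x-z_j}=\frac2{j-1}\sum_i\alpha_i\big(\lambda_j-\ip{a_i}{y_j}\big)-\frac13\ip{\hat x}{y_j-y_{j-1}},
\]
where we used \eqref{eq:id}. For $\lambda\ge0$, Bernoulli's inequality gives $\lambda-t\le\log(1+e^{\lambda-t})\le e^\lambda\ell(t)$. So the first term on the right is at most
\[
\frac4j\,\|\hat x\|^2e^2(j/k_0)^2\cdot2nF(y_j)\le\tfrac23\gamma jF(y_j).
\]
It is absorbed by the negative term of \eqref{eq:step}, applied with $x=\lambda_j\hat x$. The second term telescopes to a quantity with expectation $O(m+V)$. Also $\sum_{j<N}\gamma_jF(\lambda_j\hat x)\lesssim\sum_{j<N}\gamma_je^{-\lambda_j}\lesssim m$. Summing \eqref{eq:step} and using \eqref{eq:imp}, we get
\[
V^2\lesssim m+V+\rho_k(1+V)+s_k^2+\rho_k^2 .
\]
Hence $V\lesssim T_k$. The bound on $\max_j\|z_j\|$ follows from \eqref{eq:imp}, $\|\nabla F\|\lesssim G$ and Doob's inequality.
\end{proof}

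\subsection{Proof of Theorem \ref{th:det}}\label{app:det}

\textbf{Part (a).} Here $\rho=m^2\Delta/\Delta_{\det}\le m^2$. Let $k_1=\lceil N/m\rceil$. By Lemma \ref{lem:master}, $I_N$ and $\max_k\|z_k\|$ are $O_P(m^2)$. By \eqref{eq:id}, the vectors $w_{k+1}-w_k$, $w_k-y_k$ and $y_{k+1}-y_k$ are $O_P(m^3/N)$, uniformly in $k\ge k_1$. So $G(w_k)$ changes by a factor $O_P(1)$ over any $N/m^3$ consecutive indices in this range. Comparing the contribution of such a block with $I_N$ gives
\[
\max_{k_1\le k<N}G(w_k)=O_P(m^6/N).
\]
With probability tending to one, all these $w_k$ therefore lie in $\C$, and $F(y_k)\lesssim G(w_k)$.

Apply \eqref{eq:step} with $x=y_k$. Since $p_{k+1}=(1-\theta_k)(z_{k+1}-y_k)$,
\begin{equation}\label{eq:energy}
A_{k+1}F(y_{k+1})+\tfrac12\|p_{k+1}\|^2\le A_kF(y_k)+\tfrac12\|p_k\|^2+\gamma_kF(y_k)-\gamma_k\ip{\chi_k}{p_k}+2\gamma_k^2\|\chi_k\|^2 .
\end{equation}
We sum this from $k_1$. First,
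\[
\sum_{k\ge k_1}\gamma_k^2\E_k\|\chi_k\|^2\lesssim I_N\max_{k\ge k_1}G(w_k)+\rho^2/N=O_P(m^8/N).
\]
The martingale $\sum\gamma_k\ip{\chi_k-\E_k\chi_k}{p_k}$ thus has predictable variation $O_P(m^{12}/N)$. Stop each sum before its predictable variation or compensator exceeds $N^{-1/2}$. Doob's and Markov's inequalities then show that the maximum of this martingale and $\sum\gamma_k^2\|\chi_k\|^2$ are $o_P(1)$.

For the bias, use $\gamma_kp_k=A_{k+1}(y_{k+1}-y_k)+\gamma_k^2g_k$. Lemma \ref{lem:smooth}(c) gives, uniformly in $k\ge k_1$,
\[
\gamma_k\ip{\nabla\delta_h(w_k)}{p_k}=A_{k+1}\big(\delta_h(y_{k+1})-\delta_h(y_k)\big)+O_P(\rho m^6/N^2)+O(\rho\gamma_k\|g_k\|/N).
\]
The errors sum to $o_P(1)$, because $\sum\gamma_k\|g_k\|\lesssim I_N+\rho$. By summation by parts, the main terms up to index $k$ sum to $O(A_k\Delta)=O(\rho_k)$.

So, with probability tending to one, \eqref{eq:energy} gives for all $k_1\le k\le N$
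\[
\|p_k\|^2\lesssim1+A_{k_1}F(y_{k_1})+\|p_{k_1}\|^2+I_k+\rho_k .
\]
Since $\rho_{k_1}\lesssim1$, Lemma \ref{lem:master} bounds the expectation of the right side by $O(m+\rho_k)$. Therefore
\[
\|y_N-y_{k_1}\|\le\sum_{k>k_1}\frac{6\|p_k\|}{k-1}=O_P(\sqrt m\log m+\sqrt\rho).
\]
Finally, $y_{k_1}=\lambda_{k_1}\hat x+O_P(\sqrt m)$ and $\lambda_{k_1}=m+O(\log m)$. This proves (a), and sufficiency in (b).

\medskip\noindent
\textbf{Part (c).} Choose $J$ with $m\ll J\le m^2$ and $J^2\ll\gamma N^2\Delta$. Put $b=J/(\gamma N^2)$. First run the method with the unbounded noise $\delta(x)=-b\ip vx$. Then $\|\omega_k\|\lesssim b$ and $\E_k\omega_k=-bv$, so Lemma \ref{lem:master} applies with $\rho=J$. In particular, $\max_k\|z_k\|=O_P(J)$ and $\sum\gamma_k^2\E\|\chi_k\|^2\lesssim m^2$.

Apply \eqref{eq:step} with $x_k=m\hat x+b(\gamma_0+\dots+\gamma_k)v$, where $x_{-1}=m\hat x$. Replacing $x_{k-1}$ by $x_k$ increases $\frac12\|z_k-\cdot\|^2$ by at most $\gamma_kb\ip v{x_k-z_k}$. This cancels the conditional mean of $-\gamma_k\ip{\chi_k}{z_k-x_k}$. Since $\ip{a_i}v\ge0$, we have $F(x_k)\lesssim e^{-m}$. Summing gives $\E\|z_k-x_{k-1}\|^2\lesssim m^2$ for all $k$. By \eqref{eq:avg}, $y_N/J\to\frac38v$ in probability.

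The largest value of $|\delta|$ at a query point is $O_P(bJ)=o_P(\Delta)$. So clipping $\delta$ to $[-\Delta,\Delta]$ changes the run with probability $o(1)$.

\medskip\noindent
\textbf{Necessity in (b).} Pass to a subsequence with $\Delta\ge c^2\Delta_{\det}$, where $c\in(0,1]$. Use the same linear noise with $J=cm$ and a unit vector $v$ orthogonal to all $a_i$. Now $\ip v{\nabla F}=0$. Lemma \ref{lem:master} and Doob's inequality give $\ip v{z_k}=\frac J2(k/N)^2+O_P(\sqrt m)$, uniformly in $k$. With probability tending to one, $|\delta|\le bJ\le\Delta$ at all queries, so clipping again has no effect. We have $\ip v{y_N}/m\to\frac38c$ and $\|y_N\|=O_P(m)$, whereas $\ip v{\hat x}=0$. \qed

\subsection{The billiard}\label{app:bil}

Let $M(t)=\int_0^t\tau\,dW(\tau)$, where $W$ is a standard Brownian motion in $\R^d$. The \emph{free motion} is
\[
dY=\frac6t(Z-Y)\,dt,\qquad dZ=dM .
\]
Started from zero at time zero, it has $Z=M$ and $Y=\mathcal I[M]$, where $\mathcal I[Z](t)=6t^{-6}\int_0^t\tau^5Z(\tau)d\tau$. The law $\nu$ of $t^{-3/2}(Y,Z)(t)$ is then a nondegenerate Gaussian that does not depend on $t$. Each coordinate of $Y(1)$ has variance
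\[
\int_0^1\tau^2(1-\tau^6)^2d\tau=\frac8{45}.
\]
Let $\pi$ be $\nu$ conditioned on $\C\times\R^d$.

Let $S_i$ be the reflection in the wall $H_i=a_i^\perp$. The \emph{billiard} starts at a time $t_0>0$ from a state in $\C\times\R^d$. It follows the free motion, except that $Z$ is replaced by $S_iZ$ when $Y$ reaches $H_i$. Call it \emph{regular} if it has finitely many collisions on $[t_0,1]$, none at time $1$, and each involves one wall $H_i$ with $\ip{a_i}Z\ne0$.

Langevin processes with such reflections in a half-space are studied in \cite{bj}, and elastic impacts as limits of steep potentials go back to \cite{sch}. Folding is a classical device for billiards. We prove what we need from two standard facts.
\begin{itemize}\itemsep=0pt
\item Bulinskaya's lemma \cite[Propositions 1.20 and 6.11]{aw}. Let $X$ be a process on an interval with $C^1$ paths in $\R^j$, whose one-time densities are bounded locally uniformly in time. If $j=1$, almost surely $X$ and $X'$ have no common zero. If $j=2$, almost surely $X$ has no zero.
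\item A $\pi$-irreducible aperiodic Markov chain with invariant probability $\pi$ converges to $\pi$ in total variation from $\pi$-almost every state \cite[Theorem 1]{tierney}.
\end{itemize}

\begin{lem}\label{lem:bil}
The billiard is almost surely regular. Let $\mathcal K\subset\C\times\R^d$ be compact. As $t_0\to0$, its law at time $1$ tends to $\pi$ in total variation, uniformly over initial states in $t_0^{3/2}\mathcal K$.
\end{lem}

\begin{proof}
\textbf{Regularity.} The $S_i$ generate a countable group $\Gamma$. Let $(Y^\circ,Z^\circ)$ be the free motion from the given state. By Bulinskaya's lemma, after time $t_0$ the path $Y^\circ$ almost surely meets every $QH_i$, $Q\in\Gamma$, transversally and avoids every $Q(H_i\cap H_j)$, $i\ne j$. Almost surely $Y^\circ(1)$ lies on no $QH_i$.

Fold this path by putting $(Y,Z)=(Q_tY^\circ,Q_tZ^\circ)$. Here $Q_{t_0}=I$, and $Q_t$ is multiplied on the left by $S_i$ whenever $Y$ reaches $H_i$. Suppose that the collisions first accumulate at a time $T$. Since $Y$ is Lipschitz, it has a limit $Y(T)$. From some time $t'<T$ on, only walls through $Y(T)$ are hit. Their reflections fix $Y(T)$, so $Q_{t'}Y^\circ(T)=Y(T)$. Hence only one wall $H_i$ passes through $Y(T)$. But then zeros of $\ip{a_i}{Q_{t'}Y^\circ}$ accumulate at $T$, contradicting transversality.

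The folded path is therefore a regular billiard driven by $\int Q_t\,dM$. By L\'evy's characterization, this driver has the same law as the increments of $M$.

\textbf{Invariance.} Now take the free motion started at time zero, and restrict it to $[t_0,1]$. Its law is invariant under orthogonal maps. We may discard the null set of paths that violate the properties above or start on some $QH_i$. Let $E_Q$ consist of the paths with $Y^\circ(t_0)\in\C$ and $Q_1=Q$. Applying $Q$ maps $E_Q$ onto the set $E_Q'$ of paths that end in $\C$ and whose folding backwards in time ends with the matrix $Q^{-1}$. Indeed, the backward matrix at time $t$ is $Q_tQ^{-1}$, and the construction is reversible. The sets $E_Q'$ partition the paths ending in $\C$. So for measurable $S\subset\C\times\R^d$,
\[
\PP\big(Y^\circ(t_0)\in\C,\ (Y,Z)(1)\in S\big)=\sum_{Q\in\Gamma}\PP\big(E_Q',\ (Y^\circ,Z^\circ)(1)\in S\big)=\nu(S).
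\]
By scaling, $t^{-3/2}(Y,Z)(t)$ is a homogeneous Markov process in the time $\log t$. Dividing the last identity by $\nu(\C\times\R^d)$ shows that $\pi$ is invariant for it.

\textbf{Convergence.} A free path conditioned on its final state is Gaussian. Its support contains every smooth path with the prescribed $Y$ and $Y'$ at both ends. If both end positions are in $\C$, one such path stays in $\C$. Thus the free motion killed on leaving $\C$ has a positive transition density on $\C\times\R^d$. The billiard kernel dominates it, so the chain sampled at integer values of $\log t$ is $\pi$-irreducible and aperiodic. The distance to $\pi$ is nonincreasing in time, and hence tends to zero from every absolutely continuous initial law.

Finally, fix a state and $\eta>0$. There are a short time and a neighbourhood of this state with two properties. From each point of the neighbourhood, a collision within that time has probability below $\eta$. The Gaussian laws of the corresponding free motions at that time are within $\eta$ of each other in total variation. Covering $\mathcal K$ by finitely many such neighbourhoods proves the uniform statement.
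\end{proof}

For the rest of this subsection, let Assumption \ref{as:noise} hold and $s\gg m$. With $k=\lfloor Nt\rfloor$, put $Y_N(t)=y_k/s$, $Z_N(t)=z_k/s$ and
\[
M_N(t)=-\frac1s\sum_{j<k}\gamma_j\chi_j,\qquad \Lambda_N^i(t)=\frac1{ns}\sum_{j<k}\gamma_j|\ell_i'(\ip{a_i}{w_j})|,\qquad \Lambda_N=\sum_i\Lambda_N^i .
\]
Then $Z_N=M_N+\sum_i\Lambda_N^ia_i$. By Lemma \ref{lem:master} and Doob's inequality, the contribution of the $\zeta_j$ to $M_N$ tends to zero uniformly, in probability. By Lemma \ref{lem:smooth}(d) and the invariance principle for independent summands, $M_N$ converges in law to $M$. Lemma \ref{lem:master} also gives
\begin{equation}\label{eq:tight}
\limsup_N\E\Big[\Lambda_N(t)+\sup_{[0,t]}\|Z_N\|\Big]\lesssim t^{3/2}.
\end{equation}

The next lemma concerns a fixed sequence of realizations, and its constants may depend on that sequence.

\begin{lem}\label{lem:path}
Suppose that $\Lambda_N(1)$ and $\sup\|Z_N\|$ are bounded, and let $t_0\in(0,1)$.
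\begin{enumerate}\itemsep=0pt
\item[(a)] We have $\min_i\ip{a_i}{Y_N}\ge-o(1)$ uniformly on $[t_0,1]$.
\item[(b)] Suppose also that $t_N\to t_0$, that $(Y_N,Z_N)(t_N)$ tends to a state in $\C\times\R^d$, and that the increments of $M_N$ after $t_N$ converge uniformly to a continuous path. Let the resulting billiard $(Y,Z)$ be regular. Then $(Y_N,Z_N)\to(Y,Z)$ locally uniformly before the first collision. If $s\ll N$, then $Y_N\to Y$ uniformly on $[t_0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:id}, for $k\ge t_0N/2$ the vectors $w_{k+1}-w_k$, $y_{k+1}-y_k$ and $w_k-y_k$ are $O(s/N)$. If (a) failed, then along a subsequence some $\ip{a_i}{w_k}$ would be negative for order $N$ such indices. This would give $\Lambda_N(1)\gtrsim\gamma N^2/s=\sqrt N/\sigma\to\infty$, a contradiction.

For (b), use the Arzel\`a--Ascoli and Helly theorems to pass to a subsequence along which $Y_N$ converges uniformly and the $\Lambda_N^i$ converge pointwise. The limit $(\tilde Y,\tilde Z)$ satisfies $\tilde Y'=\frac6t(\tilde Z-\tilde Y)$ almost everywhere. On a closed interval where $\ip{a_i}{\tilde Y}>0$, the increase of $\Lambda_N^i$ is $O(e^{m-cs})\to0$ for some $c>0$. So the limit is the billiard until its first collision, say with $H_i$ at time $t_1$. Near $t_1$, the other walls contribute $o(1)$. Put $q=\ip{a_i}{\tilde Z}$. Regularity and (a) give
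\begin{equation}\label{eq:sign}
q(t_1-)<0\le q(t_1+).
\end{equation}

Now let $s\ll N$. It suffices to show $q(t_1+)^2=q(t_1-)^2$. The jump of $\tilde Z$ is then the reflection $S_i$, the limit re-enters $\C$, and we can repeat the argument at each collision.

Work in the window $|k/N-t_1|\le\epsilon$. Write $o_\epsilon$ for quantities that vanish, uniformly in the window, when $N\to\infty$ and then $\epsilon\to0$. Put
\[
u_k=\ip{a_i}{w_k},\qquad q_k=\frac{\ip{a_i}{z_k}}s,\qquad \iota_k=\frac{\gamma_k|\ell_i'(u_k)|}{ns},\qquad U_k=\frac{t_1^2\gamma N^2}{6ns^2}\,\ell_i(u_k).
\]
Since $|u_{k+1}-u_k|\lesssim s/N$, the $\iota_k$ are comparable over $N/s$ consecutive indices. Their sum is bounded, so $\max\iota_k\lesssim s/N\to0$. Thus $\max|q_{k+1}-q_k|\to0$, and \eqref{eq:id} gives $u_{k+1}-u_k=\frac{6s}{t_1N}(q_k+o_\epsilon)$. By Taylor's formula and $\ell_i''\lesssim|\ell_i'|$,
\begin{equation}\label{eq:pot}
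U_k-U_{k+1}=\iota_k(q_k+o_\epsilon).
\end{equation}

At the first index $k'$ of the window, $u_{k'}$ is at least a positive multiple of $s$, so $U_{k'}\to0$. Since $\ell_i(u)\lesssim(1+\max\{-u,0\})|\ell_i'(u)|$, part (a) gives
\[
\frac1N\sum_kU_k\lesssim\sum_k\iota_k\,\frac{1+\max\{-u_k,0\}}s\to0 .
\]
So we can choose $k''$ in the last quarter of the window with $U_{k''}\to0$. Summing \eqref{eq:pot} yields $\sum_{k'\le k<k''}\iota_kq_k=o_\epsilon$.

On the other hand, $q_k=q_{k'}+\|a_i\|^2\sum_{k'\le j<k}\iota_j+o_\epsilon$ and $\sum\iota_k^2\to0$. Therefore
\[
2\|a_i\|^2\sum_{k'\le k<k''}\iota_kq_k=q_{k''}^2-q_{k'}^2+o_\epsilon=q(t_1+)^2-q(t_1-)^2+o_\epsilon,
\]
where the last step uses the monotonicity of $\Lambda_N^i$. The claim follows.
\end{proof}

Lemma \ref{lem:path} needs a start inside the cone, while the method starts at its vertex. The next lemma supplies such a start.

\begin{lem}\label{lem:in}
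For each $\eta>0$ there is a compact $\mathcal K\subset\C\times\R^d$ with the following property. For every fixed $t\in(0,1]$, with probability at least $1-\eta-o(1)$, some $k\in[tN/2,tN]$ satisfies $(y_k,z_k)/s\in(k/N)^{3/2}\mathcal K$.
\end{lem}

\begin{proof}
For $H>0$ and a bounded measurable path $X$ on $[0,1]$, put
\[
\Psi_H(X)=\inf\ \max_{1/2\le\tau\le1}\ \min_i\Big|\Big\langle a_i,\mathcal I\Big[X+\sum_j\Lambda^ja_j\Big](\tau)\Big\rangle\Big| .
\]
The infimum is over nondecreasing $\Lambda^j:[0,1]\to[0,H]$, and it is attained by Helly's theorem. The function $\Psi_H$ is Lipschitz in the uniform norm.

If $\Psi_H(M)=0$, then $n$ closed zero sets cover $[1/2,1]$, and one of them contains an interval. On that interval $\ip{a_i}{M+\sum_j\Lambda^ja_j}=0$ almost everywhere, so the continuous function $\ip{a_i}M$ has bounded variation there. This has probability zero. Hence $\Psi_H(M)>0$ almost surely.

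By \eqref{eq:tight}, there is $H$, independent of $t$, such that $\Lambda_N(t)+\sup_{[0,t]}\|Z_N\|\le Ht^{3/2}$ with probability at least $1-\eta/2-o(1)$. Choose $\epsilon>0$ with $\PP(\Psi_H(M)\le2\epsilon)\le\eta/2$. The process $t^{-3/2}M_N(t\,\cdot)$ converges in law to $M$. By \eqref{eq:avg}, $Y_N-\mathcal I[Z_N]\to0$ uniformly on $[t/2,t]$, in probability. So with the required probability, some $k\in[tN/2,tN]$ has $|\ip{a_i}{y_k}|\ge\epsilon st^{3/2}$ for all $i$. By Lemma \ref{lem:path}(a) and \eqref{eq:tight}, all the signs are positive, except with probability $o(1)$. Take
\[
\mathcal K=\{(y,z):\min_i\ip{a_i}y\ge\epsilon,\ \|y\|\le3H,\ \|z\|\le3H\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:sto}}\label{app:sto}

Put $c_k=1-\prod_{j=k}^{N-1}(1-\theta_j)=1-(k/N)^6+O(1/N)$ and $X_k=y_k+c_kp_k$. Then
\begin{equation}\label{eq:X}
X_0=0,\qquad X_{k+1}=X_k-c_k\gamma_kg_k,\qquad X_N=y_N,\qquad \sigma^2\sum_{k<N}c_k^2\gamma_k^2=\big(\tfrac8{45}+o(1)\big)s^2 .
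\end{equation}

\noindent
\textbf{Part (a).} Lemma \ref{lem:master} gives the bound, and hence sufficiency. Suppose that $s\gtrsim m$ along a subsequence, and let $v$ be a unit vector orthogonal to the data. By \eqref{eq:X} and the central limit theorem, $\ip v{y_N}/s$ converges in law to $\mathcal N(0,\frac8{45})$. The $\zeta_k$ do not contribute, because $\sum\gamma_k^2\E\|\zeta_k\|^2\lesssim s$. Since $\|y_N\|=O_P(s)$ and $\ip v{\hat x}=0$, the direction does not converge to $\hat x/\|\hat x\|$.

\medskip\noindent
\textbf{Part (b).} If $m\ll s\ll N$ fails, then along a subsequence either $s\lesssim m$ or $s\asymp N$. So three cases suffice.

\medskip\noindent
\framebox{Case 1: $m\ll s\ll N$}\par\nopagebreak
Fix $\eta\in(0,1)$ and take $\mathcal K$ from Lemma \ref{lem:in}. By Lemma \ref{lem:bil}, choose $t\in(0,1)$ so small that a billiard started at any $t_0\le t$ in $t_0^{3/2}\mathcal K$ has a law at time $1$ within $\eta$ of $\pi$. Let $Nt_N$ be the first index supplied by Lemma \ref{lem:in}, and condition on its existence.

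This index is a stopping time, so the later $\omega_k$ are independent of the history up to it. Every subsequence thus has a further subsequence along which the following converge jointly in law: $t_N$, the state at $t_N$, the later increments of $M_N$, and $\Lambda_N(1)+\sup\|Z_N\|$. The limiting increments are those of a copy of $M$ independent of the limiting time and state. By Skorokhod's representation, we may assume that the convergence is almost sure. The limiting billiard is almost surely regular, so Lemma \ref{lem:path}(b) gives $Y_N(1)\to Y(1)$.

Removing the conditioning, every weak limit of $y_N/s$ is within $2\eta$ in total variation of the first marginal of $\pi$. Since $\eta$ is arbitrary, $y_N/s$ converges to $\mathcal N(0,\frac8{45}I)$ conditioned on $\C$. The direction of this vector is uniform.

\medskip\noindent
\framebox{Case 2: $s\lesssim m$}\par\nopagebreak
Lemma \ref{lem:master} gives $\E F(y_N)\lesssim m^2e^{-m}$ and $\E\|y_N\|^2\lesssim m^2$. The first bound shows that $\min_i\ip{a_i}{y_N}\ge m/2$ with probability tending to one. The second then gives
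\[
\limsup_N\PP\big(\min_i\ip{a_i}{y_N}<\epsilon\|y_N\|\big)\lesssim\epsilon^2 .
\]
Under the uniform law, this open event contains a strip along a facet of $\C$ and has probability $\gtrsim\epsilon$. Taking $\epsilon$ small excludes the uniform limit.

\medskip\noindent
\framebox{Case 3: $s\asymp N$}\par\nopagebreak
Since $\Delta\le1$, we have $B\asymp N$ and $\gamma\asymp1$. Thus $\E_k\|\chi_k\|^2\lesssim N^{-1}$ and $\E_k\|\chi_k\|^4\lesssim N^{-2}$. Define
\[
D_k=F(y_k)-F(w_k)-\ip{\nabla F(w_k)}{y_k-w_k}\ge0 .
\]

\textbf{Step 1} (energy balance). Put $b_k=c_k^2A_{k+1}-c_k\gamma_k$. Since $\theta_k\le c_k\le c_{k-1}\le1$ for $1\le k<N$, we have $0\le b_k\le c_{k-1}^2A_k$, and $b_0=0$. Note that $X_k=w_k+(c_k/\theta_k-1)(w_k-y_k)$. Convexity gives $-\ip{\nabla F(w_k)}{w_k}\le F(m\hat x)-F(w_k)+O(mG(w_k))$. Hence
\[
-c_k\gamma_k\ip{\nabla F(w_k)}{X_k}\le b_k\big(F(y_k)-D_k\big)-c_k^2A_{k+1}F(w_k)+O\big(\gamma_ke^{-m}+m\gamma_kG(w_k)\big).
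\]
Next expand $F(y_{k+1})$ around $w_k-\theta_k\gamma_k\nabla F(w_k)$. On the relevant segment, the Hessian is $O(G(w_k))$ if $\|\chi_k\|\le1$, and it is always $O(1)$. The remainder is therefore $O(G(w_k)\|\chi_k\|^2+\|\chi_k\|^4)$, and
\[
\E_kF(y_{k+1})\le F(w_k)-\tfrac12\theta_k\gamma_k\|\nabla F(w_k)\|^2+O\big(G(w_k)/N+N^{-2}\big).
\]
Multiply this by $c_k^2A_{k+1}$ and add the expansion of $\frac12\E_k\|X_{k+1}\|^2$. The terms with $\|\nabla F(w_k)\|^2$ and $F(w_k)$ cancel, and those with $F(y_k)$ telescope. By Lemma \ref{lem:master}, the expected errors sum to $O(mN)=o(s^2)$. Using \eqref{eq:X}, we obtain
\begin{equation}\label{eq:loss}
\E\|y_N\|^2\le\Big(\frac{8d}{45}+o(1)\Big)s^2-2\sum_kb_k\E D_k .
\end{equation}

\textbf{Step 2} (a collision dissipates energy). Apply Lemma \ref{lem:in} with $t=\eta=1/2$, and use the almost sure representation of Case 1. With positive probability, the free motion from the limiting state is outside $\C$ at time $3/4$. The billiard then has a first collision at some $t_1\le3/4$.

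Fix such a realization and use the notation of Lemma \ref{lem:path}, with a small fixed $\epsilon$. The proof of \eqref{eq:sign} did not use $s\ll N$. So for large $N$ there is a first index $k^*$ in the window with $q_{k^*}>q(t_1-)/2$. The change in $q_k$ forces $\sum_{k'\le k<k^*}|\ell'(u_k)|\gtrsim1$. For these $k$, \eqref{eq:id} gives $|\ip{a_i}{w_k-y_k}|\asymp1$, so $D_k\gtrsim\ell''(u_k)$.

If all these $u_k$ are positive, then $\ell''(u_k)\ge|\ell'(u_k)|/2$, and $\sum D_k\gtrsim1$. Otherwise the first nonpositive $u_k$ is $O(1)$, since $u_{k'}>0$ and the increments are bounded. That single index gives $D_k\gtrsim1$. The argument applies within every subsequence, so $\liminf_N\sum D_k>0$ for this realization. By Fatou's lemma,
\[
\liminf_N\sum_{N/4\le k\le4N/5}\E D_k>0 .
\]
On this range $b_k\gtrsim N^2\asymp s^2$. By \eqref{eq:loss}, every weak limit $Y$ of $y_N/s$ satisfies
\begin{equation}\label{eq:strict}
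\E\|Y\|^2<8d/45 .
\end{equation}

\textbf{Step 3} (the direction is not uniform). Let $P$ be the projection onto the span of the data, and $P^\perp=I-P$. Condition on all $\xi$, $r$, oracle errors and vectors $P\e$. This determines $Py_N$, while the vectors $P^\perp\e$ remain independent and rotation invariant. By \eqref{eq:X}, $P^\perp y_N/s=-s^{-1}\sum_kc_k\gamma_kP^\perp\omega_k+o_P(1)$. The conditional covariance of this sum tends to $\frac8{45}P^\perp$, and the sum of the conditional fourth moments of its terms tends to zero, both in probability. By Lyapunov's central limit theorem, $P^\perp Y$ has law $\mathcal N(0,\frac8{45}P^\perp)$ and is independent of $PY$.

Suppose that $Y/\|Y\|$ is uniform on the unit vectors of $\C$. Membership in $\C$ depends only on the direction of $PY$. So $\log\|PY\|-\log\|P^\perp Y\|$ has the same law as it has for $\mathcal N(0,\frac8{45}I)$. The characteristic function of $\log\|P^\perp Y\|$ has no zeros, because the Gamma function has none. Dividing by it shows that $\|PY\|$ also has the same law as for $\mathcal N(0,\frac8{45}I)$. Then $\E\|Y\|^2=8d/45$, contradicting \eqref{eq:strict}. \qed

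\end{document}
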